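# MINIMAX REGRET OF A SMOOTHING SAA METHOD FOR STOCHASTIC MATHEMATICAL PROGRAMS WITH MONOTONE LINEAR COMPLEMENTARITY CONSTRAINTS OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* Primary: 90C15, 90C33; Secondary: 62C20, 91A65.

*Key words and phrases.* Stochastic mathematical programming, symmetric cone, complementarity constraints, smoothing, minimax rate.

**Abstract.** We consider stochastic programs with smooth, square-integrable data whose lower level is a strictly feasible monotone linear complementarity problem over a symmetric cone. A leader's decision computed from $N$ samples is judged by its regret when the follower responds to the true expectation. If a constraint qualification holds and the objective is concave in the follower's variable, global solutions of the Chen-Harker-Kanzow-Smale (CHKS) smoothing of the sample average approximation (SAA) have regret $O_P(\varepsilon+N^{-1/2}/\varepsilon)$, where $\varepsilon$ is the smoothing parameter. No method improves on the resulting worst-case rate $N^{-1/4}$. Without concavity, we classify regular problems, which are generic among analytic problems with inactive upper-level constraints. Their local minimax rate under Gaussian noise is $N^{-1}$, $N^{-1/2}$, $N^{-1/3}$ or $1$. The third case occurs for second-order cones and never for the orthant. Given a bound on the sampling error, one rule for choosing $\varepsilon$ attains all these rates. Finally, in the first three cases, if the noise affects a tie of the follower at the solution, the regret vanishes in probability along $\varepsilon_N\to0$ if and only if $\sqrt N\varepsilon_N\to\infty$. Unsmoothed SAA then fails.

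## 1. Introduction.

Let $K$ be the cone of squares of a Euclidean Jordan algebra $V$ with identity $e$. A stochastic mathematical program with symmetric cone complementarity constraints has the form

$$\begin{aligned}\min\quad& f(x,y):=\mathbb E[f(x,y,\xi)]\\ \text{s.t.}\quad& x\in X,\quad K\ni y\perp\Psi(x,y):=\mathbb E[F(x,y,\xi)]\in K,\end{aligned}\tag{1}$$

where $\xi$ is random and $X\subset\mathbb R^n$, $n\ge1$, is nonempty, compact and convex. We study the case

$$F(x,y,\xi)=M(x,\xi)y+q(x,\xi),\qquad \langle d,M(x,\xi)d\rangle\ge0\quad(x\in X,\ d\in V).\tag{2}$$

This covers Stackelberg games in which the follower solves a stochastic linear or convex quadratic program over orthants, second-order cones or semidefinite cones. The variable $y$ then collects the follower's primal and dual variables.

Let $\hat f_N$ and $\hat F_N$ be the averages over $N$ i.i.d. samples. The CHKS smoothing of the SAA problem is

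$$\begin{aligned}\min\quad&\hat f_N(x,y)\\ \text{s.t.}\quad&x\in X,\quad y+\hat F_N(x,y)-\sqrt{(y-\hat F_N(x,y))^2+4\varepsilon^2e}=0,\end{aligned}\tag{3}$$

and $\varepsilon=0$ gives unsmoothed SAA.

For the orthant, Birbil et al. [3] analysed a sample-path method, Liu et al. [14] a penalized SAA method, and Zhang et al. [21] a class of smoothing SAA methods. Deterministic smoothing was studied by Zhang et al. [22] for second-order cones and by Yan and Fukushima [20] for symmetric cones. Our starting point is the paper of Chu, Wang, Zhang and Zhang [6]. For second-order cones, nonlinear $F$ and any $\varepsilon_N\downarrow0$, they proved that cluster points of global solutions $(x_N,y_N)$ of the smoothed problems almost surely solve the true problem, provided $\mathcal J_x\Psi$ has full row rank. They also obtained convergence to C-, M- and S-stationary points under suitable conditions.

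These results concern the pair $(x_N,y_N)$. In a Stackelberg game, the first application named in [6], the leader implements only $x_N$. The follower then chooses a point of

$$S(x_N),\qquad S(x):=\{y\mid K\ni y\perp\Psi(x,y)\in K\},$$

and this set can be far from $y_N$. With $\kappa$ the optimal value of (1), the leader's actual loss lies between the two *regrets*

$$\underline R(x):=\min_{y\in S(x)}f(x,y)-\kappa,\qquad \overline R(x):=\max_{y\in S(x)}f(x,y)-\kappa.\tag{4}$$

Both can fail to converge to zero under the hypotheses of [6]; see Section 4.

We determine how small the regret can be made, and show that smoothing achieves this. Our upper bounds are for $\overline R$ and our lower bounds are for $\underline R$, so the way ties are broken is irrelevant. For smooth, square-integrable data satisfying (2), a strictly feasible lower level, and global solutions of (3), we prove the following.

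- If a constraint qualification holds and $f$ is concave in $y$, the regret is $O_P(\varepsilon+N^{-1/2}/\varepsilon)$. The resulting rate $N^{-1/4}$ cannot be improved in the worst case by any method (Theorem 3.3).
- Without concavity, a *regular* problem has local minimax rate $N^{-1}$, $N^{-1/2}$, $N^{-1/3}$ or $1$ under Gaussian noise. A linear algebra test at the solution decides which (Theorem 3.5). Regularity is generic for analytic data when the optimal $x$ is interior to $X$ (Proposition 1). The third case needs a nonpolyhedral cone.
- Given a bound on the sampling error, a single rule for choosing $\varepsilon$ attains all five rates without knowing which one applies (Corollary 1).
- Consider a regular problem with a vanishing rate, in which the noise affects a tie of the follower at the solution. Along $\varepsilon_N\to0$, the regret tends to zero in probability exactly when $\sqrt N\varepsilon_N\to\infty$ (Theorem 3.6).

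The instability of optimistic bilevel solutions is classical [7]. The closest statistical results that we know concern followers with finitely many actions. Bai et al. [1] showed that the Stackelberg value cannot always be learned from noisy samples. Gan et al. [10] bounded the loss linearly in the follower's error under a positive inducibility gap, and derived sample bounds. These are finite counterparts of our rates $1$ and $N^{-1/2}$. Lin and Chen [13] found a square-root loss against randomized approximate responses, which is akin to our worst-case rate. These papers, like [2], protect the leader explicitly against near-optimal responses, whereas (3) is an ordinary optimistic problem. Hong and Grigas [11] bound the bias of barrier smoothing for a strongly convex follower on a fixed polytope, where ties cannot occur.

Our key estimate uses the scaling of interior-point methods [16]. The rule for $\varepsilon$ is in the spirit of the discrepancy principle [15], and the lower bounds use Le Cam's two-point method [18]. The genericity argument follows ideas from [4, 17].

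Section 2 collects the geometric tools and defines regularity. Section 3 contains the main results. Section 4 works out a second-order cone example in closed form.

We use the following notation. A *data pair* $D=(f,\Psi)$ consists of $C^2$ maps on $\mathbb R^n\times V$ with $\Psi(x,y)=M(x)y+q(x)$ and $M(x)$ monotone for $x\in X$. We write $P_\varepsilon(D)$ for problem (3) with data $D$, and $\kappa(D)$, $S_D$, $\underline R_D$, $\overline R_D$ for the objects belonging to $P_0(D)$. A feasible point is identified with the triple $w=(x,y,s)$, where $s=\Psi(x,y)$. Solutions are always global, and are selected measurably when they are random. Jacobians are denoted by $\mathcal J$ and adjoints by $^*$. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Preliminaries.

We recall some facts from [9]. Put $L_zz'=z\circ z'$ and $Q_z=2L_z^2-L_{z^2}$. Multiply the inner product by a constant so that nonzero idempotents have norm at least $1$, and set $\nu=\|e\|^2$. Then the eigenvalues of $z$ have modulus at most $\|z\|$, and $\|z\|\le\langle z,e\rangle$ for $z\in K$.

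A Jordan frame $\{e_i\}$ gives an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. For $z=\sum z_ie_i$, the operators $L_z$ and $Q_z$ act on $V_{ij}$ as $(z_i+z_j)/2$ and $z_iz_j$. If $z\in\operatorname{int}K$, then $Q_zK=K$, and the derivative of inversion at $z$ is $-Q_z^{-1}$.

The zero set of the CHKS function is

$$\mathcal O_\varepsilon=\Big\{\Big(\sum y_ie_i,\sum s_ie_i\Big)\ \Big|\ \{e_i\}\text{ a Jordan frame},\ y_i,s_i\ge0,\ y_is_i=\varepsilon^2\Big\}.$$

Here $\mathcal O_0$ is the complementarity set. By keeping $y_i-s_i$ fixed, as in [6, Lemma 3.2], one sees that every point of $\mathcal O_0$ is within $\sqrt{2\nu}\,\varepsilon$ of $\mathcal O_\varepsilon$.

Let $G$ be the identity component of the group of linear automorphisms of $K$. Its Lie algebra $\mathfrak g$ contains the operators $L_z$ and their commutators. Since $(gy)^{-1}=(g^*)^{-1}y^{-1}$, the action $(y,s)\mapsto(gy,(g^*)^{-1}s)$ preserves every $\mathcal O_\varepsilon$.

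For $(y,s)\in\mathcal O_0$, let $\alpha,\beta,\gamma$ be the sets of indices with $y_i-s_i$ positive, zero and negative. Let $e_\alpha,e_\beta,e_\gamma$ be the corresponding sums of idempotents. They define the Peirce spaces $V_{\alpha\alpha},V_{\alpha\beta},\dots,V_{\gamma\gamma}$.

**Lemma 2.1.** *The set $\mathcal O_0$ has finitely many $G$-orbits. Each is a connected embedded analytic manifold on which $e_\alpha,e_\beta,e_\gamma$ are analytic. Its tangent space at $(y,s)$ is*

$$T=\{(Ay,-A^*s)\mid A\in\mathfrak g\}=\{(d,p)\mid s\circ d+y\circ p=0,\ d_{\beta\beta}=p_{\beta\beta}=0\}.\tag{5}$$

*In particular, $\dim T=\dim V-\dim V_{\beta\beta}$. Every $(d,p)\in T$ satisfies*

$$d\in V_{\alpha\alpha}+V_{\alpha\beta}+V_{\alpha\gamma},\qquad p\in V_{\alpha\gamma}+V_{\beta\gamma}+V_{\gamma\gamma},$$

*and $\langle d,p\rangle\le0$, with equality only if $d_{\alpha\gamma}=p_{\alpha\gamma}=0$.*

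*Proof.* The maps $Q_z$ rescale the nonzero eigenvalues arbitrarily. The algebra automorphisms in $G$ act transitively on the frames of each simple factor [9, Chapter IV]. Hence an orbit consists of all pairs with prescribed ranks in each simple factor. It is locally closed, and therefore embedded. The three idempotents are spectral projections of $y-s$ for separated groups of eigenvalues, so they are analytic.

Differentiating $y\circ s=0$ gives $s\circ d+y\circ p=0$. For $z\in K\cap V_{\beta\beta}$, the functions $\langle y,z\rangle$ and $\langle s,z\rangle$ are nonnegative on the orbit and vanish at the given point. Thus $d_{\beta\beta}=p_{\beta\beta}=0$.

Conversely, on $V_{ij}$ the equation in (5) reads $(s_i+s_j)d_{ij}+(y_i+y_j)p_{ij}=0$. For $z\in V_{ij}$, the operator $A=L_{z\circ e_j}+[L_z,L_{e_j}]$ yields a positive multiple of $(y_jz,-s_iz)$. These vectors, for both orders of $i$ and $j$, span the right side of (5). The remaining claims follow from the equations on the $V_{ij}$. ∎

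Fix $\bar w=(\bar x,\bar y,\bar s)\in\mathbb R^n\times\mathcal O_0$, and let $\mathcal M$ be the product of $\mathbb R^n$ and the orbit of $(\bar y,\bar s)$. Suppose $w\in\mathbb R^n\times\mathcal O_\varepsilon$ is close to $\bar w$. We then group the indices of its frame into $\alpha,\beta,\gamma$ according as $y_i-s_i$ is close to a positive, zero or negative eigenvalue of $\bar y-\bar s$. The resulting Peirce spaces are those of the *truncation*

$$w^\circ:=\Big(x,\ \sum_{i\in\alpha}y_ie_i,\ \sum_{i\in\gamma}s_ie_i\Big)\in\mathcal M,$$

and $w^\circ\to\bar w$ as $w\to\bar w$.

We need two standard tools. The first is Robinson's stability theorem [5, Theorem 2.87].

**Lemma 2.2.** *Let $\Phi(z,\lambda)$ and $\mathcal J_z\Phi(z,\lambda)$ be continuous, with $z$ and $\Phi$ finite-dimensional and $\lambda$ in a metric space. Let $B$ be closed and convex. Suppose $\bar z\in B$, $\Phi(\bar z,\bar\lambda)=0$ and $0\in\operatorname{int}\mathcal J_z\Phi(\bar z,\bar\lambda)(B-\bar z)$. Then, for $(z,\lambda)$ near $(\bar z,\bar\lambda)$ with $z\in B$,*

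$$\operatorname{dist}\big(z,\{z'\in B\mid\Phi(z',\lambda)=0\}\big)\le C\|\Phi(z,\lambda)\|.$$

**Lemma 2.3.** *Suppose $N$ i.i.d. observations have law $\mathcal N(\pm\omega,I)$, where $\|\omega\|\le1/(2\sqrt N)$, and the corresponding true data are $D^\pm$. Suppose $\max_\pm\underline R_{D^\pm}(x)\ge\varrho$ for every $x\in X$. Then, for every possibly randomized estimator, there is a sign under which $\underline R\ge\varrho$ with probability at least $1/4$.*

*Proof.* The Kullback-Leibler divergence of the two sample laws is at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The events $\{\underline R_{D^\pm}\ge\varrho\}$ cover the sample space, so their respective probabilities sum to at least $1/2$. ∎

**Definition 2.4.** A feasible point $w$ of (1) is *qualified* if

$$0\in\operatorname{int}\{\mathcal J_x\Psi(x,y)(x'-x)+M(x)Ay+A^*s\mid x'\in X,\ A\in\mathfrak g\}.\tag{6}$$

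Put $\vartheta(w):=s-\Psi(x,y)$. For $x\in\operatorname{int}X$, condition (6) says that $\vartheta$ is a submersion at $w$ on the manifold $\mathcal M$ through $w$. In that case it follows from the full row rank assumption of [6], and for the orthant it is the usual MPCC-LICQ.

Multipliers $(u,v)$ will satisfy

$$u=\nabla_yf-M^*v,\qquad\langle u,Ay\rangle=\langle v,A^*s\rangle\quad(A\in\mathfrak g),\tag{7}$$

$$\nabla_xf=(\mathcal J_x\Psi)^*v\quad\text{if }x\in\operatorname{int}X.\tag{8}$$

At a qualified solution $\bar w$ with $\bar x\in\operatorname{int}X$, these are the Lagrange conditions on $\mathcal M$. They have a unique solution $(\bar u,\bar v)$. The Lagrangian $\Lambda:=f+\langle\bar v,\vartheta\rangle$ then has gradient $(0,\bar u,\bar v)$ at $\bar w$, and this vector is normal to $\mathcal M$.

For $w\in\mathbb R^n\times\mathcal O_0$, define

$$E_0(w):=\{d\in V_{\alpha\alpha}\mid M(x)d\in V_{\gamma\gamma}\},$$

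$$E_1(w):=\{d\in V_{\alpha\alpha}+V_{\alpha\beta}\mid M(x)d\in V_{\beta\gamma}+V_{\gamma\gamma}\}.$$

**Definition 2.5.** Problem (1) is *regular* if it has a solution $\bar w$ with $\bar x\in\operatorname{int}X$ such that

(R1) $f(x,y)\ge\kappa+c\|(x,y)-(\bar x,\bar y)\|^2$ at all feasible points;

(R2) $\bar w$ is qualified;

(R3) $\langle\bar u,z\rangle>0$ and $\langle\bar v,z\rangle>0$ for all nonzero $z\in K\cap V_{\beta\beta}$;

(R4) $\dim E_0$ and $\dim E_1$ are constant near $\bar w$ in $\mathcal M$.

Its *type* and *exponent* $r$ are given by the following table.

| type | condition at $\bar w$ | $r$ |
|---|---|---|
| smooth | $E_1=\{0\}$, $e_\beta=0$ | $1$ |
| kinked | $E_1=\{0\}$, $e_\beta\ne0$ | $1/2$ |
| curved | $E_0=\{0\}\ne E_1$ | $1/3$ |
| flat | $E_0\ne\{0\}$ | $0$ |

Regularity requires neither a unique response nor lower-level strict complementarity. For the orthant $E_0=E_1$, so the curved type does not occur. If $d\in E_0(\bar w)$, then $\bar y\pm td\in S(\bar x)$ for small $t$. Hence (R1) excludes the flat type when $f$ is concave in $y$.

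## 3. Regret of the smoothing SAA method.

Let $D=(f,\Psi)$ be the data of (1). We use three assumptions.

**Assumption 1.** For almost every $\xi$, $(f(\cdot,\cdot,\xi),F(\cdot,\cdot,\xi))$ is a data pair. It is measurable in $\xi$, and its $C^2$ norm on each ball is square integrable.

**Assumption 2.** For each $x\in X$ there is $y\in\operatorname{int}K$ with $\Psi(x,y)\in\operatorname{int}K$.

**Assumption 3.** Every solution of (1) is qualified.

By Assumption 2 and compactness, there are $c>0$ and finitely many points $y^0$ with the following property: for each $x\in X$, one of them satisfies $y^0-2ce\in K$ and $\Psi(x,y^0)-2ce\in K$. Consider other data whose value $s^0$ at $(x,y^0)$ differs from $\Psi(x,y^0)$ by at most $c$. For a feasible point $(x,y,s)$ of the corresponding problem $P_\varepsilon$, monotonicity gives

$$c\|y\|\le\langle y,s^0\rangle+\langle y^0,s\rangle\le\nu\varepsilon^2+\langle y^0,s^0\rangle.$$

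Fix a closed ball $Z$ whose interior contains all the points $(x,y^0)$ and all these feasible points for $\varepsilon\le1$. We measure data in the $C^1$ norm on $Z$. For data near $D$, the response sets are nonempty and compact, because the lower level is monotone and strictly feasible [8, Theorem 2.4.4].

Let $\hat D_N=(\hat f_N,\hat F_N)$ and $\sigma_N=\|\hat D_N-D\|$. Under Assumption 1,

$$\mathbb E\,\sigma_N\le CN^{-1/2},\qquad\sigma_N=O\big(\sqrt{\log\log N/N}\big)\quad\text{w.p.1}.\tag{9}$$

The first bound is the maximal inequality for Lipschitz parametric classes [19, Example 19.7 and Corollary 19.35]. The second follows from the first and the bounded law of the iterated logarithm in the Banach space $C^1(Z)$ [12, Theorem 8.6].

Most of the analysis is deterministic. It involves true data $\tilde D=(\tilde f,\tilde\Psi)$, an estimate $\hat D=(\hat f,\hat\Psi)$, and the error

$$\sigma:=\|\hat D-\tilde D\|.$$

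The main case is $\tilde D=D$ and $\hat D=\hat D_N$. Allowing $\tilde D\ne D$ makes the upper bounds valid under the alternatives used in the lower bounds. Constants may depend on $D$, but not on $\tilde D$, $\hat D$ or $\varepsilon$.

**Lemma 3.1.** *Under Assumptions 2 and 3 there are $\rho,C>0$ with the following property. If $\tilde D$ and $\hat D$ are within $\rho$ of $D$ and $0\le\varepsilon\le\rho$, then $P_\varepsilon(\hat D)$ has solutions, and each solution $w$ satisfies:*

*(i) $\hat f(x,y)\le\kappa(\tilde D)+C(\varepsilon+\sigma)$;*

*(ii) equations (7) and (8) hold for the data $\hat D$, with $\|v\|\le C$.*

*Moreover, the distance from $w$ to the solution set $W$ of (1) tends to zero as $(\hat D,\varepsilon)\to(D,0)$.*

*Proof.* Regard $(\hat\Psi,y,s)$ as a parameter in

$$\Phi(x',A):=\hat\Psi(x',\exp(A)y)-\exp(-A^*)s,\qquad(x',A)\in X\times\mathfrak g.$$

When $\hat\Psi=\Psi$ and $w\in W$, condition (6) is the hypothesis of Lemma 2.2 at $(x,0)$. Since $W$ is compact, the bound

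$$\operatorname{dist}\big((x',A),\Phi^{-1}(0)\big)\le C\|\Phi(x',A)\|\tag{10}$$

holds uniformly for $\hat D$ near $D$, $w$ near $W$ and $(x',A)\in X\times\mathfrak g$ near $(x,0)$. If $(y,s)\in\mathcal O_\varepsilon$, each zero of $\Phi$ gives a feasible point $(x',\exp(A)y)$ of $P_\varepsilon(\hat D)$.

Take a feasible point of $P_0(\tilde D)$ near $W$, move its part $(y,s)$ by $O(\varepsilon)$ into $\mathcal O_\varepsilon$, and apply (10). This produces a feasible point of $P_\varepsilon(\hat D)$ at distance $O(\varepsilon+\sigma)$.

Apply this first with $\tilde D=D$ to a point of $W$. The compact feasible set of $P_\varepsilon(\hat D)$ is nonempty, and its optimal value is at most $\kappa+o(1)$. Cluster points of solutions are feasible for (1), so they belong to $W$. This proves the last claim. In particular the solutions of $P_0(\tilde D)$ are near $W$, and the construction applied to one of them gives (i).

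Finally, let $w$ solve $P_\varepsilon(\hat D)$. Then $(x,0)$ minimizes $\hat f(x',\exp(A)y)$ on $\Phi^{-1}(0)$. By (10), it locally minimizes $\hat f(x',\exp(A)y)+C\|\Phi(x',A)\|$ on $X\times\mathfrak g$ for a uniform $C$. It is therefore stationary for $\hat f(x',\exp(A)y)-\langle v,\Phi(x',A)\rangle$ for some $v$ with $\|v\|\le C$. This is (ii). ∎

For a feasible point of $P_\varepsilon(\hat D)$ with $\varepsilon>0$, write $\hat M=\hat M(x)$ and

$$H:=\varepsilon^2Q_y^{-1},\qquad\chi:=\|(\hat M+H)^{-1}\|.$$

The number $\chi$ is the sensitivity of the smoothed response to an additive change in $\hat\Psi$. The next lemma compares the smoothed response with every true response.

**Lemma 3.2.** *Let $w$ be feasible for $P_\varepsilon(\hat D)$ with $\varepsilon>0$. Let $(x,\tilde y,\tilde s)$ be feasible for $P_0(\tilde D)$, with the same $x$ and $(x,\tilde y)\in Z$. Put $d=\tilde y-y$. Then*

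$$\tau:=\frac{\langle\tilde y,s\rangle+\langle y,\tilde s\rangle}{\varepsilon}\le\nu\varepsilon+\frac{\sigma\|d\|}{\varepsilon}.\tag{11}$$

*Whenever $g=(\hat M+H)^*v$,*

$$|\langle g,d\rangle|\le\sqrt{\langle g,v\rangle}\,\Big(3\nu\varepsilon+\frac{\sigma\|d\|}{\varepsilon}\Big)+\sigma\|v\|.\tag{12}$$

*If $2\sigma\sqrt\chi\le\varepsilon$, then*

$$\|d\|\le7\nu\varepsilon\sqrt\chi,\qquad\sigma\|d\|\le4\nu\varepsilon^2.\tag{13}$$

*Proof.* We have $\tilde s-s=\hat Md+\eta$, where $\eta=\tilde\Psi(x,\tilde y)-\hat\Psi(x,\tilde y)$ has norm at most $\sigma$. By monotonicity,

$$\nu\varepsilon^2-\varepsilon\tau=\langle d,\tilde s-s\rangle\ge-\sigma\|d\|,$$

which is (11).

The self-adjoint map $H^{1/2}=\varepsilon Q_{y^{-1/2}}$ maps $K$ onto $K$, and $H^{1/2}y=H^{-1/2}s=\varepsilon e$. Thus $k:=H^{1/2}\tilde y+H^{-1/2}\tilde s$ lies in $K$, and $\|k\|\le\langle k,e\rangle=\tau$. Furthermore,

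$$(\hat M+H)d+\eta=H^{1/2}(k-2\varepsilon e),\qquad\|k-2\varepsilon e\|\le3\nu\varepsilon+\sigma\|d\|/\varepsilon.$$

Take the inner product with $v$. Monotonicity gives $\|H^{1/2}v\|^2\le\langle g,v\rangle$, and (12) follows.

If $d\ne0$, choose $g=d/\|d\|$, so that $\|v\|\le\chi$. When $2\sigma\sqrt\chi\le\varepsilon$, inequality (12) gives

$$\|d\|\le3\nu\varepsilon\sqrt\chi+\tfrac12\|d\|+\tfrac12\varepsilon\sqrt\chi.$$

This implies (13). ∎

Optimality enters as follows. Differentiating $\exp(-tA^*)s=\varepsilon^2(\exp(tA)y)^{-1}$ gives $A^*s=HAy$. Since $\mathfrak gy=V$ for $y\in\operatorname{int}K$, equation (7) becomes $u=Hv$, that is, $\nabla_y\hat f=(\hat M+H)^*v$. So (12) applies to the leader's gradient with a *bounded* $v$, however large $\chi$ is. With Lemma 3.1(i), we obtain for every solution and every true response

$$\hat f(x,y)+\langle\nabla_y\hat f(x,y),d\rangle\le\kappa(\tilde D)+C\Big(\varepsilon+\sigma+\frac{\sigma\|d\|}{\varepsilon}\Big).\tag{14}$$

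The condition preceding (13) suggests how to choose $\varepsilon$.

**Rule A.** Given an error bound $\delta\in(0,1)$, solve $P_\varepsilon(\hat D)$ and compute $\chi$ for $\varepsilon=\delta,2\delta,4\delta,\dots$. Stop and return $x$ as soon as

$$\varepsilon\ge\min\{2\delta\sqrt\chi,\ \sqrt\delta\}.$$

The rule uses $O(\log(1/\delta))$ trials, all with $\varepsilon<2\sqrt\delta$.

**Theorem 3.3.** *(i) Under Assumptions 2 and 3, let $\tilde D$ and $\hat D$ be within $\rho$ of $D$, and let $\tilde f(x,\cdot)$ be concave for $x\in X$. For $0<\varepsilon\le\rho$, every solution of $P_\varepsilon(\hat D)$ satisfies*

$$\overline R_{\tilde D}(x)\le C(\varepsilon+\sigma/\varepsilon).$$

*If $\sigma\le\delta\le\rho^2/4$, the output of Rule A satisfies $\overline R_{\tilde D}(x)\le C\sqrt\delta$.*

*(ii) There is a data pair $D$ satisfying Assumptions 2 and 3, with $K=\mathbb R^4_+$ and $f$ affine in $y$, with the following property. There are two sequences of problems, with objective $f$, additive standard Gaussian noise in $F$, and data converging to $D$, such that for large $N$ every estimator has $\underline R\ge cN^{-1/4}$ with probability at least $1/4$ on one of the two.*

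*Proof.* (i) By concavity, $\tilde f(x,\tilde y)$ exceeds the left side of (14) by at most $C\sigma$. Since $d$ is bounded, the first claim follows. If Rule A stops with $\varepsilon\ge\sqrt\delta$, the first claim gives the second. Otherwise (13) holds, and (14) bounds the regret by $C\varepsilon\le C\sqrt\delta$.

(ii) Let $X=[-\frac12,\frac12]^4$ and let $t\ge0$ be small. Put

$$Y=y_1+y_2+y_3+y_4,\qquad z=y_1-y_2,\qquad\lambda=tz-y_3+y_4.$$

Define

$$\Psi_t^\pm(x,y)=(Y-2)(1,1,1,1)+\lambda(t,-t,-1,1)+x\pm t^2(1,-1,0,0),$$

$$f(x,y)=\|x\|^2+y_3+y_4+2(Y-2)+x_3+x_4+\tfrac1{12}(x_3-x_4)z.$$

The matrix of $\Psi^\pm_t$ is positive semidefinite, and $y=(1,1,1,1)$ is strictly feasible.

At a feasible point, $0=\langle y,s\rangle\ge Y(Y-3)$, so $|z|\le3$. Put $b=y_3+y_4+s_3+s_4\ge0$. Then $f=\|x\|^2+b+(x_3-x_4)z/12$. Also $x_3-x_4=2\lambda+s_3-s_4$, which differs from $2tz$ by at most $2b$. Hence

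$$f\ge\|x\|^2+b/2+tz^2/6.$$

The point $x=\mp t^2(1,-1,0,0)$, $y=(1,1,0,0)$ is feasible and has value $2t^4$. For $t=0$, all solutions therefore have $x=0$. As $\mathcal J_x\Psi=I$, the pair $D=(f,\Psi_0^\pm)$ satisfies Assumption 3.

Now let $t>0$. Suppose that one $x$ has responses with $f\le t/8$ under both signs. For both, $\|x\|^2\le t/8$, $b\le t/4$ and $|z|<1$. Since $2(Y-2)=s_3+s_4-x_3-x_4$, the sum $y_1+y_2$ is close to $2$. So $y_1,y_2>0$, and

$$0=s_1^\pm-s_2^\pm=2t\lambda^\pm+x_1-x_2\pm2t^2.$$

Thus $|\lambda^+-\lambda^-|=2t$. But $2\lambda^\pm=x_3-x_4+s_4^\pm-s_3^\pm$ gives $|\lambda^+-\lambda^-|\le t/4$, a contradiction.

Every $x$ therefore has regret at least $t/8-2t^4$ under one sign. Replace the last term of $\Psi_t^\pm$ by $\xi\sim\mathcal N(\pm t^2(1,-1,0,0),I)$, take $t=(8N)^{-1/4}$, and apply Lemma 2.3. ∎

The hard instances above change with $N$. We turn to the behaviour near a typical fixed problem. For $\omega=(a,\theta)\in(\mathbb R^n\times V)\times V$, put

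$$D_\omega:=(f_\omega,\Psi+\theta),\qquad f_\omega(x,y):=f(x,y)-\langle a,(x,y)\rangle.$$

**Proposition 1.** *Let $D$ be real analytic and satisfy Assumption 2. For almost every sufficiently small $\omega$, the problem $P_0(D_\omega)$ has a unique solution, and it is regular if that solution has $\bar x\in\operatorname{int}X$.*

*Proof.* For fixed $\theta$, the function $\phi(a)=\kappa(D_\omega)$ is finite and concave. By Alexandrov's theorem it has a second-order expansion at almost every $a$. At such a point put $\bar z=-\nabla\phi(a)$. For feasible $z=(x,y)$ and small $h$,

$$f_\omega(z)-\langle h,z\rangle\ge\phi(a+h)\ge\phi(a)-\langle h,\bar z\rangle-C\|h\|^2.$$

Taking $h=t(z-\bar z)$ with a small fixed $t>0$ proves (R1) and uniqueness. The exceptional set is Borel, so it is null in $\omega$ by Fubini's theorem.

There are finitely many manifolds $\mathcal M$. By Sard's theorem, almost every $\theta$ is a regular value of $\vartheta$ on each of them. This gives (R2).

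The tuples $(w,u,v)$ with $w\in\mathcal M$ and $(u,v)\perp T$ form a manifold of dimension $n+2\dim V$. Feasibility, (7) and (8) express $\omega$ as a smooth function on this manifold:

$$a=\big(\nabla_xf-(\mathcal J_x\Psi)^*v,\ \nabla_yf-M^*v-u\big),\qquad\theta=\vartheta(w).$$

Source and target have equal dimension, so null sets have null images. We discard two null sets. First, $E_0$ and $E_1$ are kernels of analytic families of linear maps, so (R4) fails only on a null subset of $\mathcal M$. Second, $u_{\beta\beta}$ and $v_{\beta\beta}$ are free coordinates on $T^\perp$, so almost everywhere both are invertible in the algebra $V_{\beta\beta}$.

For (R3), it remains to show that $\bar u_{\beta\beta},\bar v_{\beta\beta}\in K$ at the solution. Let $z\in K\cap V_{\beta\beta}$ and $t>0$. Then $(\bar y+tz,\bar s)\in\mathcal O_0$. Bound (10), for the problem $P_0(D_\omega)$, gives a feasible point

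$$w_t=\bar w+(h,\ tz+A\bar y,\ -A^*\bar s)+O(t^2),\qquad(h,A)=O(t).$$

For the Lagrangian of this problem, $0\le\Lambda(w_t)-\Lambda(\bar w)=t\langle\bar u,z\rangle+O(t^2)$. Hence $\langle\bar u,z\rangle\ge0$. Starting from $(\bar y,\bar s+tz)$ gives $\langle\bar v,z\rangle\ge0$. ∎

A regular problem satisfies Assumption 3. Its smoothed solutions have the following structure.

**Lemma 3.4.** *Let (1) be regular and satisfy Assumption 2. Let $w$ solve $P_\varepsilon(\hat D)$, where $\varepsilon\ge0$ and $\Delta:=\varepsilon+\|\hat D-D\|$ is small. Then:*

*(i) $y_i\asymp1$ for $i\in\alpha$, $y_i\asymp s_i\asymp\varepsilon$ for $i\in\beta$, and $s_i\asymp1$ for $i\in\gamma$;*

*(ii) $\|w-w^\circ\|\le C\varepsilon$ and $\|w-\bar w\|\le C\Delta$;*

*(iii) for $\varepsilon>0$, one has $\chi\le C$ if $E_1(\bar w)=\{0\}$, and $\chi\le C/\varepsilon$ if $E_0(\bar w)=\{0\}$.*

*Proof.* By Lemma 3.1 and uniqueness of the multipliers, $(w,u,v)\to(\bar w,\bar u,\bar v)$ as $\Delta\to0$.

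(i) Only $i\in\beta$ needs an argument. With $A=L_{e_i}$, equation (7) reads $y_i\langle u,e_i\rangle=s_i\langle v,e_i\rangle$. Cluster points of $e_i$ are nonzero elements of $K\cap V_{\beta\beta}$ at $\bar w$. By (R3), both inner products are of order $1$. Now use $y_is_i=\varepsilon^2$.

(ii) The first bound follows from (i). By (R1) and (R2), the smooth problem

$$\min\{f(x,y)\mid w\in\mathcal M,\ \vartheta(w)=0\}\tag{15}$$

satisfies LICQ and the second-order sufficient condition at $\bar w$. Choose $A_j\in\mathfrak g$ such that the vectors $(A_j\bar y,-A_j^*\bar s)$ form a basis of $T$. Near $\bar w$, the KKT system of (15) consists of $\vartheta(w)=0$, (8), and (7) for $A=A_j$. This is a square $C^1$ system on $\mathcal M\times V$, with nonsingular Jacobian at $(\bar w,\bar v)$. The pair $(w^\circ,v)$ satisfies it up to $O(\Delta)$. The inverse function theorem gives $\|w^\circ-\bar w\|\le C\Delta$.

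(iii) The operator $H$ acts on $V_{ij}$ as $\varepsilon^2/(y_iy_j)$. By (i), its eigenvalues have the following orders.

| $\alpha\alpha$ | $\alpha\beta$ | $\alpha\gamma$ and $\beta\beta$ | $\beta\gamma$ | $\gamma\gamma$ |
|---|---|---|---|---|
| $\varepsilon^2$ | $\varepsilon$ | $1$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |

Take a unit vector $d$ with $\|(\hat M+H)d\|=1/\chi$, and put $p=-Hd$. Then

$$\|p-\hat Md\|=1/\chi,\qquad\langle d,Hd\rangle=\langle p,H^{-1}p\rangle\le1/\chi.$$

Suppose $\chi\to\infty$ along a sequence with $\Delta\to0$. The components of $d$ outside $\alpha\alpha,\alpha\beta$ and those of $p$ outside $\beta\gamma,\gamma\gamma$ tend to zero. So every cluster point of $d$ is a unit vector in $E_1(\bar w)$. If even $\varepsilon\chi\to\infty$, then $d_{\alpha\beta}$ and $p_{\beta\gamma}$ also tend to zero, and the cluster point lies in $E_0(\bar w)$. ∎

We can now prove the classification.

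**Theorem 3.5.** *Let (1) be regular with exponent $r$ and satisfy Assumption 2.*

*(i) If $\delta$ is small, $\|\tilde D-D\|\le\delta$ and $\|\hat D-\tilde D\|\le\delta$, then the output of Rule A satisfies*

$$\overline R_{\tilde D}(x)\le C\delta^{2r}.$$

*(ii) Let the sample data be $D_\xi$ with $\xi\sim\mathcal N(\omega,I)$, so that the true data are $D_\omega$. There are a unit vector $\omega_0$ and $c>0$ such that, for large $N$, every estimator $x_N$ satisfies*

$$\Pr\nolimits_\omega\big(\underline R_{D_\omega}(x_N)\ge cN^{-r}\big)\ge\tfrac14$$

*for one of the two values $\omega=\pm\omega_0/(2\sqrt N)$.*

*Proof of (i).* The flat case is trivial. By (14) and Taylor's formula for $f$, every true response satisfies

$$\tilde f(x,\tilde y)-\kappa(\tilde D)\le C\Big(\varepsilon+\sigma+\|\tilde D-D\|+\frac{\sigma\|d\|}{\varepsilon}+\|d\|^2\Big).\tag{16}$$

A trial at which Rule A does not stop has $\varepsilon<2\delta\sqrt\chi$. By Lemma 3.4(iii), the final value therefore satisfies $\varepsilon\le C\delta$ if $E_1=\{0\}$, and $\varepsilon\le C\delta^{2/3}$ in the curved case. In both cases $\varepsilon<\sqrt\delta$, so the rule stopped with $\varepsilon\ge2\delta\sqrt\chi$, and (13) applies.

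This gives $\sigma\|d\|/\varepsilon\le C\varepsilon$ and $\|d\|^2\le C\varepsilon^2\chi\le C\varepsilon$. As $\delta\le\varepsilon$, inequality (16) bounds the regret by $C\varepsilon$. This settles the kinked and curved cases.

In the smooth case, $\|d\|\le C\delta$. Let $\tilde w=(x,\tilde y,\tilde s)$, and let $w^*$ solve $P_0(\tilde D)$. By Lemma 3.4(ii), both points are within $C\delta$ of $\bar w$. They lie on $\mathcal M$ because $e_\beta=0$. Since $\bar w$ is critical for $\Lambda|_{\mathcal M}$, we have $\Lambda(\tilde w)-\Lambda(w^*)=O(\delta^2)$.

The function $\tilde\Lambda=\tilde f+\langle\bar v,s-\tilde\Psi\rangle$ equals $\tilde f$ at both points, and $\tilde\Lambda-\Lambda$ has Lipschitz constant $O(\delta)$. So the regret $\tilde\Lambda(\tilde w)-\tilde\Lambda(w^*)$ is $O(\delta^2)$. ∎

*Proof of (ii).* We first establish a growth estimate. By the implicit function theorem, problem (15) with data $D_\omega$ has a KKT pair $(w_\omega,v_\omega)=(\bar w,\bar v)+O(\|\omega\|)$. Put

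$$\Lambda_\omega=f_\omega+\langle v_\omega,\vartheta-\theta\rangle+\lambda\|\vartheta-\theta\|^2.$$

For large fixed $\lambda$, the second-order sufficient condition makes the Hessian of $\Lambda_0|_{\mathcal M}$ positive definite at $\bar w$. The point $w_\omega$ is critical for $\Lambda_\omega|_{\mathcal M}$. So, for small $\omega$ and every feasible point $w$ of $P_0(D_\omega)$ near $\bar w$,

$$\Lambda_\omega(w^\circ)\ge f_\omega(w_\omega)+c\|w^\circ-w_\omega\|^2.$$

Next, $w-w^\circ=(0,\sum_\beta y_ie_i,\sum_\beta s_ie_i)$, and $\nabla\Lambda_\omega$ is close to $(0,\bar u,\bar v)$ on the segment from $w^\circ$ to $w$. Thus (R3) gives $\Lambda_\omega(w)-\Lambda_\omega(w^\circ)\ge c\|w-w^\circ\|$. Since $\Lambda_\omega(w)=f_\omega(w)$ and $w_\omega$ is feasible,

$$f_\omega(w)-\kappa(D_\omega)\ge c\big(\|w^\circ-w_\omega\|^2+\|w-w^\circ\|\big).\tag{17}$$

Let $\omega_0$ be a unit vector, to be chosen according to the type. For $x\in X$ and small $t>0$, put $\varrho=\max_\pm\underline R_{D_{\pm t\omega_0}}(x)$. By Lemma 2.3, it suffices to show $\varrho\ge ct^{2r}$.

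We may assume that $\varrho$ is below a small constant. Let $w^\pm=(x,y^\pm,s^\pm)$ attain the two regrets. By compactness and uniqueness of $\bar w$, both points are close to $\bar w$. Then (17) gives

$$\|w^\pm-(w^\pm)^\circ\|\le C\varrho,\qquad\|w^\pm-w_{\pm t\omega_0}\|\le C\sqrt\varrho.\tag{18}$$

Consider the map $\pi(w)=(x,\vartheta(w))$. By Lemma 2.1 and monotonicity, the kernel of the differential of $\pi|_{\mathcal M}$ is

$$\{(0,d,M(x)d)\mid d\in E_1(w)\}.$$

By (R4), $\pi|_{\mathcal M}$ has constant rank near $\bar w$. It therefore maps a neighbourhood of $\bar w$ onto a $C^2$ submanifold $\Sigma\subset\mathbb R^n\times V$ of codimension $\dim V_{\beta\beta}+\dim E_1$. Write $\bar M=M(\bar x)$.

**Case 1: smooth type.** Here $\pi|_{\mathcal M}$ is a local diffeomorphism. So $x$ is a coordinate on the feasible set of (15), and $f$ is a $C^2$ function $\phi(x)$ there. Let $\omega_0$ have only an $x$-component $a_0$. Then $\nabla\phi(x_{\pm t\omega_0})=\pm ta_0$, so $\|x_{t\omega_0}-x_{-t\omega_0}\|\ge ct$. Since $w^+$ and $w^-$ have the same $x$, (18) gives $t\le C\sqrt\varrho$.

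**Case 2: kinked type.** The normals to $\Sigma$ at $(\bar x,0)$ are the vectors $((\mathcal J_x\Psi)^*\theta_0,\theta_0)$ with $(-\bar M^*\theta_0,\theta_0)\perp T$. The codimension is positive, so we can choose one with $\|\theta_0\|=1$. Let $\psi$ be a $C^2$ function that vanishes on $\Sigma$ near $(\bar x,0)$ and has this gradient there. Put $\Gamma=\psi\circ\pi$ and $\omega_0=(0,\theta_0)$. Then

$$\Gamma(w^+)-\Gamma(w^-)=\psi(x,t\theta_0)-\psi(x,-t\theta_0)\ge t,\qquad\Gamma((w^\pm)^\circ)=0.\tag{19}$$

As $\Gamma$ is Lipschitz, (18) gives $t\le C\varrho$.

**Case 3: curved type.** Choose a unit vector $\theta_0\in E_1(\bar w)$. Then $\langle\theta_0,\bar M\theta_0\rangle=0$, so monotonicity gives $\bar M^*\theta_0=-\bar M\theta_0$. By Lemma 2.1, $(\bar M\theta_0,\theta_0)\perp T$. The construction of Case 2 therefore applies, and (19) holds.

Now $\nabla\Gamma(\bar w)=(0,\bar M\theta_0,\theta_0)$ has no $\beta\beta$ components. On the other hand, $w^\pm-(w^\pm)^\circ$ has only $\beta\beta$ components, with respect to the Peirce spaces of $(w^\pm)^\circ$. The Peirce projections are Lipschitz on $\mathcal M$ near $\bar w$, and $\nabla\Gamma$ is Lipschitz. By (18),

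$$|\Gamma(w^\pm)|\le C\big(\|w^\pm-\bar w\|+\varrho\big)\,\varrho\le C(\sqrt\varrho+t)\varrho.$$

Since $\varrho$ is small, (19) gives $t\le C\varrho^{3/2}$.

**Case 4: flat type.** Choose a unit vector $\theta_0\in E_0(\bar w)$ and put $\omega_0=(0,\theta_0)$. By (R4), there is $d\in E_0((w^+)^\circ)$ with $\|d-\theta_0\|\le1/2$. The $\alpha$-eigenvalues of $y^+$ and the $\gamma$-eigenvalues of $s^+$ are bounded away from zero. Hence $y^++t_0d$ is also a response to $x$ under $t\omega_0$, for a constant $t_0>0$.

If $y^1,y^2$ are responses to the same $x$ under shifts $\theta^1,\theta^2$, then

$$\langle y^1-y^2,\theta^1-\theta^2\rangle\le\langle y^1-y^2,s^1-s^2\rangle\le0.$$

Thus $\langle y^++t_0d-y^-,\theta_0\rangle\le0$. It follows that $t_0/2\le\|y^+-y^-\|\le C(\sqrt\varrho+t)$, so $\varrho\ge c$. ∎

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose either that $f$ is concave in $y$ and $r=1/4$, or that (1) is regular with exponent $r$. Let $x_N$ be the output of Rule A for $\hat D_N$.*

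*(i) If $\delta=bN^{-1/2}$ with $b>0$ fixed, then for large $N$ one has $\overline R(x_N)\le Cb^{2r}N^{-r}$ with probability at least $1-C/b$.*

*(ii) If $\delta=\sqrt{\log N/N}$, then $\overline R(x_N)=O((\log N/N)^r)$ w.p.1.*

*Proof.* Combine (9) and Markov's inequality with Theorems 3.3(i) and 3.5(i). ∎

The same proof gives (i) under the alternatives in Theorems 3.3(ii) and 3.5(ii), since there $\hat D_N-\tilde D$ is linear in the error of a Gaussian sample mean. The upper and lower bounds thus match without logarithmic factors.

Our last theorem determines how fast a prescribed sequence $\varepsilon_N$ may decrease.

**Theorem 3.6.** *Let Assumptions 1 and 2 hold, and let (1) be regular and not flat. Let $(x_N,y_N)$ solve (3) with deterministic parameters $0\le\varepsilon_N\to0$.*

*(i) Whenever $\varepsilon_N>0$ and $\sigma_N$ are small,*

$$\overline R(x_N)\le C(\varepsilon_N+\sigma_N^2/\varepsilon_N^2).$$

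*Hence $\overline R(x_N)\to0$ in probability if $\sqrt N\varepsilon_N\to\infty$, and w.p.1 if $\varepsilon_N\sqrt{N/\log\log N}\to\infty$.*

*(ii) Suppose that $\langle y^1-\bar y,F(\bar x,\bar y,\xi)\rangle$ has positive variance for some $y^1\in S(\bar x)$. If $\liminf\sqrt N\varepsilon_N<\infty$, then $\limsup_N\Pr(\underline R(x_N)\ge c)>0$ for some $c>0$.*

*Proof.* We take $\tilde D=D$ and omit the index $N$.

(i) Let $z\in K$ and let $e'$ be an idempotent. The operator $L_{e-e'}$ has eigenvalues in $\{0,\frac12,1\}$, so

$$\operatorname{dist}(z,\ker L_{e-e'})^2\le2\langle z^2,e-e'\rangle\le2\|z\|\langle z,e-e'\rangle.$$

By Lemma 3.4(i), $\langle\tilde y,e-e_\alpha\rangle+\langle\tilde s,e-e_\gamma\rangle\le C\tau$, with $\tau$ as in (11). Therefore

$$\operatorname{dist}(d,V_{\alpha\alpha})+\operatorname{dist}(\hat Md,V_{\gamma\gamma})\le C(\sqrt\tau+\varepsilon+\sigma).$$

Since $E_0(\bar w)=\{0\}$, the left side is at least $c\|d\|$ by continuity. Substituting (11) gives $\|d\|^2\le C(\varepsilon+\sigma^2/\varepsilon^2)$. The claims now follow from (16) and (9).

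(ii) Put $d_1=y^1-\bar y$, $s^1=\Psi(\bar x,y^1)$ and $\bar M=M(\bar x)$. We have

$$0\le\langle d_1,\bar Md_1\rangle=-\langle y^1,\bar s\rangle-\langle\bar y,s^1\rangle\le0.$$

So $\bar M^*d_1=-\bar Md_1$, $y^1\perp\bar s$ and $s^1\perp\bar y$. Thus $d_1$ has no Peirce component involving $\gamma$, and $\bar Md_1$ has none involving $\alpha$. By Lemma 2.1, $(\bar Md_1,d_1)\perp T$. With $\Delta=\varepsilon+\sigma$, Lemma 3.4(ii) gives

$$\langle\bar Md_1,y-\bar y\rangle+\langle d_1,s-\bar s\rangle=O(\varepsilon+\Delta^2).$$

Let $\eta=\hat F_N(\bar x,\bar y)-\Psi(\bar x,\bar y)$ and $B=\mathcal J_x\Psi(\bar x,\bar y)$. Substituting $s-\bar s=\eta+B(x-\bar x)+\bar M(y-\bar y)+O(\Delta^2)$, we obtain

$$\langle d_1,B(x-\bar x)\rangle=-\langle d_1,\eta\rangle+O(\varepsilon+\Delta^2).$$

Let $\tilde y\in S(x)$. Since $\langle y^1-\tilde y,s^1-\tilde s\rangle\le0$ and $\bar M$ is monotone,

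$$0\le\langle y^1-\tilde y,\Psi(x,\tilde y)-\Psi(\bar x,\tilde y)\rangle\le\langle d_1,B(x-\bar x)\rangle+C\Delta(\|\tilde y-\bar y\|+\Delta).$$

Together these give, for a constant $C_1$,

$$\langle d_1,\eta\rangle\le C_1\big(\varepsilon+\Delta^2+\Delta\|\tilde y-\bar y\|\big).\tag{20}$$

Pass to a subsequence with $\sqrt N\varepsilon_N\le b$. By the central limit theorem, the event $\sqrt N\langle d_1,\eta\rangle\ge C_1b+2$ has a limiting probability $2p_0>0$. By (9), there is $b'$ with $\Pr(\sqrt N\Delta>b')\le p_0$. With probability at least $p_0-o(1)$, inequality (20) then gives $\|\tilde y-\bar y\|\ge1/(C_1b')$ for every $\tilde y\in S(x_N)$. Condition (R1) completes the proof. ∎

## 4. Illustration.

We consider a problem whose regret can be computed by hand. Let $K$ be the second-order cone in $\mathbb R^m$, $m\ge2$, and write $y=(y_1;y_2)\in\mathbb R\times\mathbb R^{m-1}$. In this section we use the ordinary Euclidean norm, which changes only constants. Let $X$ be the ball of radius $3$ about the origin in $\mathbb R^m$. For a unit vector $h\in\mathbb R^{m-1}$ and $\xi\sim\mathcal N(0,I_{m-1})$, put

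$$F(x,y,\xi)=(y_1-1+x_1;\ x_2+\xi),\qquad f(x,y)=x_1+x_1^2+2y_1-h^Ty_2.$$

Assumptions 1 and 2 hold. At feasible points,

$$f=1+x_1^2+s_1+(y_1-h^Ty_2).$$

So the solution is $\bar x=0$, $\bar y=(1;h)$, $\bar s=0$. The follower has a tie there, since $S(0)=\{(1;y_2)\mid\|y_2\|\le1\}$.

Condition (R1) follows from $\|x_2\|\le s_1$, $y_1-1=s_1-x_1$ and $\|y_2-y_1h\|^2\le2y_1(y_1-h^Ty_2)$. Since $\mathcal J_x\Psi=I$, condition (R2) holds. The full row rank, SOCMPCC-LICQ and strict complementarity conditions of [6] hold as well. The multipliers are $\bar u=(1;-h)$ and $\bar v=(1;0)$, and $e_\beta=\frac12(1;-h)$, which gives (R3).

Everywhere on $\mathcal M$, we have $E_0=\{0\}$, and $E_1=V_{\alpha\beta}$ has dimension $m-2$. The problem is therefore kinked for $m=2$ and curved for $m\ge3$. By Proposition 1 and Lemma 3.4, almost all small perturbations $D_\omega$ have the same type.

For $x_1<1$ and $x_2\ne0$, the true response is $y_1=1-x_1+\|x_2\|$, $y_2=-y_1x_2/\|x_2\|$. Both regrets then equal

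$$R(x)=x_1^2+\|x_2\|+(1-x_1+\|x_2\|)\Big(1+\frac{h^Tx_2}{\|x_2\|}\Big).$$

Let $\bar\xi_N$ be the sample mean. For large $N$, unsmoothed SAA returns $x_N=(0;-\bar\xi_N)$ and $y_N=\bar y$. This pair converges to the solution. Yet the true follower moves in a uniformly random direction, and $R(x_N)$ converges in law to a variable with mean $1$.

For $\varepsilon>0$, let $\lambda_1\le\lambda_2$ be the eigenvalues of $y$. At a solution of (3), $y_2$ points along $h$. The objective is then $1+x_1^2+s_1+\lambda_1$, where

$$s_1=\tfrac{\varepsilon^2}{2}(\lambda_1^{-1}+\lambda_2^{-1}),\qquad x_1=1+s_1-\tfrac12(\lambda_1+\lambda_2).$$

Setting the derivatives to zero gives $x_1=O(\varepsilon^2)$ and $\lambda_1=\varepsilon/\sqrt2+O(\varepsilon^3)$. Hence

$$x_2=-\bar\xi_N-\big(\varepsilon/\sqrt2+O(\varepsilon^2)\big)h.$$

Smoothing makes the leader pay an incentive of order $\varepsilon$ in the direction that breaks the tie favourably. If $\varepsilon\to0$ and $\sqrt N\varepsilon\to\infty$, then

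$$R(x_N)=(1+o_P(1))\Big(\frac{\varepsilon}{\sqrt2}+\frac{U_N}{N\varepsilon^2}\Big),$$

where $U_N$ is chi-square with $m-2$ degrees of freedom. For $m\ge3$, the two terms balance at $\varepsilon\asymp N^{-1/3}$. For the polyhedral cone $m=2$, the second term vanishes.

The other two types occur with the same lower level. The objective $\|x-2e\|^2+\|y\|^2$ gives a smooth problem, and $\|x\|^2+\|y-e\|^2$ gives a flat one.

## 5. Conclusion.

For strictly feasible monotone linear lower levels over symmetric cones, the CHKS parameter controls the cost that the leader actually incurs. Under a constraint qualification and concavity in $y$, smoothing attains the optimal worst-case regret $N^{-1/4}$. Regular problems fall into four types, and Rule A attains the local minimax rate of each. For regular problems that are not flat and in which the noise affects a tie, $\sqrt N\varepsilon_N\to\infty$ is necessary and sufficient for the regret to vanish in probability as $\varepsilon_N\to0$.

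The upper bounds assume global solutions of the smoothed problems, and the minimax lower bounds use Gaussian noise. We have not treated lower levels that are nonlinear in $y$, or the classification when upper-level constraints are active.

## REFERENCES

[1] Y. Bai, C. Jin, H. Wang and C. Xiong, Sample-efficient learning of Stackelberg equilibria in general-sum games, *Adv. Neural Inf. Process. Syst.*, **34** (2021), 25799–25811.

[2] M. Besançon, M. F. Anjos and L. Brotcorne, Robust bilevel optimization for near-optimal lower-level solutions, *J. Global Optim.*, **90** (2024), 813–842.

[3] Ş. İ. Birbil, G. Gürkan and O. Listeş, Solving stochastic mathematical programs with complementarity constraints using simulation, *Math. Oper. Res.*, **31** (2006), 739–760.

[4] J. Bolte, A. Daniilidis and A. S. Lewis, Generic optimality conditions for semialgebraic convex programs, *Math. Oper. Res.*, **36** (2011), 55–70.

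[5] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[6] L. Chu, B. Wang, J. Zhang and H.-W. Zhang, Convergence analysis of a smoothing SAA method for a stochastic mathematical program with second-order cone complementarity constraints, *J. Ind. Manag. Optim.*, **17** (2021), 1863–1886.

[7] S. Dempe, *Foundations of Bilevel Programming*, Kluwer, Dordrecht, 2002.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[9] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[10] J. Gan, M. Han, J. Wu and H. Xu, Robust Stackelberg equilibria, arXiv:2304.14990.

[11] T. Hong and P. Grigas, A barrier-metric first-order method for linearly constrained bilevel optimization, arXiv:2605.11476.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

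[13] T. Lin and Y. Chen, Generalized principal-agent problem with a learning agent, arXiv:2402.09721.

[14] Y. C. Liu, H. F. Xu and J. J. Ye, Penalized sample average approximation methods for stochastic mathematical programs with complementarity constraints, *Math. Oper. Res.*, **36** (2011), 670–694.

[15] V. A. Morozov, On the solution of functional equations by the method of regularization, *Soviet Math. Dokl.*, **7** (1966), 414–417.

[16] Yu. E. Nesterov and M. J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.*, **22** (1997), 1–42.

[17] S. Scholtes and M. Stöhr, How stringent is the linear independence assumption for mathematical programs with complementarity constraints?, *Math. Oper. Res.*, **26** (2001), 851–863.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[19] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

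[20] T. Yan and M. Fukushima, Smoothing method for mathematical programs with symmetric cone complementarity constraints, *Optimization*, **60** (2011), 113–128.

[21] J. Zhang, L.-W. Zhang and S. Lin, A class of smoothing SAA methods for a stochastic mathematical program with complementarity constraints, *J. Math. Anal. Appl.*, **387** (2012), 201–220.

[22] Y. Zhang, L. W. Zhang and J. Wu, Convergence properties of a smoothing approach for mathematical programs with second-order cone complementarity constraints, *Set-Valued Var. Anal.*, **19** (2011), 609–646.
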